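# BAYES-OPTIMAL SIGNAL RECOVERY AND THE GEOMETRY OF SPECTRAL ZEROS

Claude

*Autonomous unpublished manuscript*

We determine how far Fourier-domain processing falls short of the best possible restoration of a non-Gaussian image. The image is an invertible filter of independent, identically distributed variables on a large periodic lattice. The blur is a fixed convolution whose transfer function has zeros, and the noise is Gaussian with variance tending to zero. Under power-law conditions on the distribution and on the zeros, one scalar equation gives the order of the Bayes risk. Suppose further that the distribution has a positive regularity index, and that the transfer function is real and smooth with simple zeros on a curved hypersurface, as for out-of-focus blur. Then the equation gives the risk to within a factor $1+o(1)$. Thus a mean-field formula, of the kind predicted for rotationally invariant random operators, is asymptotically exact for a deterministic convolution. For motion blur, whose zeros are flat, the formula can fail.

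*Key words and phrases.* Bayes risk, blur, Fisher information, image restoration, replica formula, Wiener filter.

## 1. Introduction and results

### 1.1. Introduction and summary

Suppose an image is blurred by a known convolution and recorded with noise of variance $\xi$. Cannon and Hunt (1981) described Fourier-domain restoration as statistically optimal, and Hall (1990) justified the description in a minimax sense. He also found that the zeros of the transfer function of motion blur limit the convergence rate, however smooth the image may be.

Hall's image classes constrain each frequency separately, so a frequency destroyed by the blur cannot be inferred from the others. The same holds for a stationary Gaussian image, for which the Wiener filter is optimal. In a non-Gaussian image the frequencies are dependent. We ask how much of the lost information can then be recovered.

For images obtained by filtering independent innovations, and under the conditions of Sections 1.2 and 1.3, the answer as $\xi\to0$ is a modification of Wiener's formula. The reciprocal of the innovation variance is replaced by a Fisher information. That information is computed after smoothing the innovation distribution on the scale of the restoration error itself.

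The resulting equation gives the optimal convergence rate. For simple zeros, linear restoration has risk of order $\xi^{1/2}$. The Bayes risk is of order $\xi^{2/3}$ for uniform innovations, and of order $\xi$ for innovations that are partly discrete and partly absolutely continuous.

Our main result is that the equation is asymptotically exact when the zeros are simple and curved and the innovations have positive regularity index. The proof shows that curvature forces the relevant posterior distributions to be normal, with nonrandom variance. We also show that curvature cannot be dispensed with. Out-of-focus blur and motion blur therefore differ even when their zeros have the same multiplicity.

Sections 1.2–1.4 set out the problem, Section 1.5 contains the theorems and Section 1.6 discusses earlier work. All proofs are in Section 2.

### 1.2. Image models

Pixels are indexed by the discrete torus $\mathbf Z_n^d$. Put $Q=[-\pi,\pi]^d$. A *symbol* is a continuous $2\pi$-periodic function with $w(-\theta)=\overline{w(\theta)}$. It acts on images by multiplying their discrete Fourier transforms. We write $\langle w\rangle$ for the mean of $w$ over $Q$, and $\langle w\rangle_n$ for its mean over the $n^d$ frequencies of the torus.

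Let the innovations $u(j)$ be independent with a common distribution of mean 0 and variance 1. The image $t$ is obtained by applying to $u$ a fixed symbol $g$ without zeros. This includes independent pixels and invertible autoregressive and moving average fields.

Let $J(s)$ be the Fisher information for location of $u(0)+s^{1/2}N$, where $N$ is standard normal. Then $J$ is continuous and decreasing, and $(1+s)^{-1}\le J(s)\le s^{-1}$. The limit $J(0+)\in[1,\infty]$ is the Fisher information of $u(0)$, and equals 1 only in the normal case. We use the following condition.

**(P)** As $s\to0$, either $sJ(s)$ is regularly varying with index $\kappa/2$, where $0<\kappa\le2$, or $sJ(s)$ has a limit in $(0,1)$. In the latter case put $\kappa=0$.

We call $\kappa$ the regularity index. Finite Fisher information gives $\kappa=2$. The uniform distribution has $\kappa=1$, and a gamma distribution of shape $\kappa<2$ has index $\kappa$. A proper mixture of a discrete and an absolutely continuous distribution has $\kappa=0$ [Wu and Verdú (2011)].

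### 1.3. Image degradation models

We observe
$$X=Ht+\eta N,$$
where $H$ has a fixed symbol $\chi$, $N$ is standard Gaussian white noise and $\xi=\eta^2$. Three conditions on the blur will appear.

**(B1)** The set $\{\theta\in Q:|\chi(\theta)|\le r\}$ has measure $\asymp r^\mu$ as $r\to0$, where $0<\mu<2$.

**(B2)** The function $\chi$ is real, and $\chi$ and $|g|$ agree on $Q$ with $C^\infty$ functions. The zero set $\mathscr Z$ of $\chi$ in $Q$ meets the interior of $Q$, and $\mathscr Z\cap\partial Q$ has zero surface measure. Moreover $\nabla\chi\ne0$ on $\mathscr Z$.

**(B3)** We have $d\ge2$, and for each unit vector $e$, $e\cdot\nabla\chi\neq0$ almost everywhere on $\mathscr Z$.

Condition (B2) implies (B1) with $\mu=1$.

For out-of-focus blur, take $d=2$ and let $\chi$ be the restriction to $Q$ of the characteristic function of the uniform distribution on a centred disc of radius at least 1. Its zeros lie on circles, and (B2) and (B3) hold. They also hold for the five-point average, $\chi=(1+2\cos\theta_1+2\cos\theta_2)/5$.

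Motion blur, in which an odd number $l\ge3$ of consecutive pixels are averaged, satisfies (B2) but not (B3).

### 1.4. Linear and optimal restoration

Put $\beta=\chi|g|$. The best linear restoration is the Wiener filter. As $n\to\infty$ its mean squared error tends to
$$W=\left\langle\frac{\eta^2|g|^2}{|\beta|^2+\eta^2}\right\rangle .\tag{1.1}$$
The best restoration of any kind is $E(t\mid X)$. Let $R=R(\eta)$ be any limit point, as $n\to\infty$, of $E[t(0)-E\{t(0)\mid X\}]^2$.

Let $D=D(\eta)$ be any positive solution of
$$D=\left\langle\frac{\eta^2}{|\beta|^2+\eta^2J(D)}\right\rangle ,\tag{1.2}$$
and define
$$R^*=\left\langle\frac{\eta^2|g|^2}{|\beta|^2+\eta^2J(D)}\right\rangle .\tag{1.3}$$
A solution exists under (P) and (B1). The results hold for all choices of $R$ and $D$.

### 1.5. Results

We begin with convergence rates.

**THEOREM 1.** *Assume* (P) *and* (B1). *Then $R\asymp R^*\asymp D$ as $\eta\to0$. In particular, if $J(s)\asymp s^{\kappa/2-1}$, then*
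$$R\asymp\xi^{2\mu/(2\kappa+2\mu-\kappa\mu)},\qquad\text{whereas}\qquad W\asymp\xi^{\mu/2}.$$

The next theorem is our main result.

**THEOREM 2.** *Assume* (P) *with $\kappa>0$, and* (B2). *If either* (i) *condition* (B3) *holds or* (ii) *$\kappa=2$, then*
$$R/R^*\to1\qquad\text{as }\eta\to0 .$$

The following consequence does not require (P).

**COROLLARY.** *Assume* (B2). *For every innovation distribution of mean 0 and variance 1, $R/W\to J(0+)^{-1/2}$. Hence the Wiener filter attains the optimal rate if and only if the innovations have finite Fisher information. It is asymptotically optimal if and only if they are normal.*

Finally, (B3) cannot be removed from Theorem 2(i).

**THEOREM 3.** *Let $g=1$. Let $\chi=(1+e^{i\theta_1})/2$, which is motion over two pixels, or let $\chi=\cos\theta_1$, which satisfies* (B2). *If the innovations have a standardised gamma distribution of sufficiently small shape $\kappa>0$, then $\liminf_{\eta\to0}R/R^*>5/4$.*

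**REMARKS.** (a) Multiplying (1.2) by $J(D)$ gives a balance between two quantities. One is $DJ(D)$, the information carried by a pixel about a displacement of size $D^{1/2}$. The other is the effective proportion of frequencies lost to the blur.

(b) When $g=1$, the conclusion of Theorem 2 may be written $R^2J(R)\sim W^2$. For uniform pixels, $J(s)\sim c_1(3s)^{-1/2}$. Here $c_1=\int\phi^2/\Phi\approx0.903$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Every blur satisfying (B2) and (B3) then has
$$R\sim(3^{1/2}/c_1)^{2/3}\,W^{4/3}.$$

(c) Curvature enters as follows. The restoration error is concentrated on a thin shell of frequencies about $\mathscr Z$. A curved shell has little overlap with most of its translates. The posterior variance, as a function of position, therefore has few significant Fourier coefficients, and we show that those few are nonrandom. A Gaussian change of measure then converts constancy of the posterior variance into normality of the posterior.

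(d) We do not obtain the exact constant when $\kappa=0$, or when $\kappa<2$ and the zeros are flat. Nor do we address the computation of $E(t\mid X)$.

### 1.6. Alternative models and related literature

Hall (1990) refines the pixel grid and takes the worst case over a class of images. We keep the blur fixed in pixel units and average over images, so our results do not conflict with his. Later minimax work on transfer functions with zeros includes Johnstone and Raimondo (2004), Hall and Meister (2007) and Belomestny and Goldenshluger (2021).

Wu and Verdú (2011) study the Bayes risk at low noise in the absence of blur. For $d=1$ our model is the intersymbol interference channel. Bounds on its information rate are discussed by Carmon and Shamai (2015).

Our proofs exchange the roles of signal and noise, treating the innovations as errors in a regression problem. In regression it is known that Fisher information governs regular errors [Grama and Nussbaum (2002)], and that jumps in the error density improve rates [Meister and Reiß (2013)]. The lower bound in the Corollary also follows from the inequality of Van Trees (1968).

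Equation (1.2) is the form taken, when $DJ(D)\to0$, by the replica equation for rotationally invariant random operators [Takeda, Uda and Kabashima (2006); Tulino, Caire, Verdú and Shamai (2013)]. Formulae of this type were proved for matrices with independent entries by Barbier, Krzakala, Macris, Miolane and Zdeborová (2019). Li, Fan, Sen and Wu (2022) treat rotationally invariant matrices under a condition which holds at high noise. Gorini, Jones, Kunisky and Pesenti (2026) establish universality for iterative algorithms on certain deterministic matrices. Mean-field models of image restoration go back at least to Nishimori and Wong (1999). We know of no earlier result like Theorem 2(i) for a fixed convolution.

The heuristic that a mean-field approximation is accurate for fluctuations on a thin spherical shell is due to Brazovskii (1975). Small overlap of translated shells is a familiar device in harmonic analysis [Fefferman (1973)]. We solve the differential equation in Lemma 7 by the adaptive interpolation method of Barbier and Macris (2019); see also Mourrat (2021).

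## 2. Proofs

Positive constants $c$ and $C$ may change from line to line, but never depend on $n$ or $\eta$. Unless $n$ is specified, we let $n\to\infty$ first and then $\eta\to0$. The letters $N,N'$ denote standard normal variables or white noises, independent of all else. Sites are now written as subscripts. We identify a stationary covariance matrix with its spectrum.

**Reduction to a regression problem.** Put
$$\varepsilon=DJ(D),\qquad y=\eta^2J(D),\qquad x=x(\theta)=\beta(\theta)/y^{1/2}.$$
Equation (1.2) becomes
$$\varepsilon=\langle(1+|x|^2)^{-1}\rangle.\tag{2.1}$$
Regarded as functions of $D$, the left side is the smaller near 0 and the larger near $\infty$. So a solution exists.

By (B1), both $\langle z/(|\beta|^2+z)\rangle$ and $\langle\log(1+z/|\beta|^2)\rangle$ are at most $Cz^{\mu/2}$ for all $z>0$, and are of that exact order for bounded $z$. Hence $D/(1+D)\le C(\eta^2/D)^{\mu/2}$, and $D\to0$. If $\kappa>0$ then $\varepsilon$ and $y$ tend to 0. If $\kappa=0$ then $y\asymp1$ and $D\asymp\eta^2$. In either case
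$$\varepsilon\asymp y^{\mu/2}.\tag{2.2}$$
This gives the exponent in Theorem 1.

We use two standard identities [Guo, Shamai and Verdú (2005); Payaró and Palomar (2009)]. Suppose the data include $\Lambda^{1/2}U+N$, and let $\Pi$ be the posterior covariance matrix of the vector $U$. The mutual information between $U$ and the data satisfies
$$dI=\tfrac12\operatorname{tr}(E\Pi\,d\Lambda).\tag{2.3}$$
If $\Lambda$ is $s$ times the identity, then
$$(d/ds)E\operatorname{tr}\Pi=-E\operatorname{tr}\Pi^2.\tag{2.4}$$

Observing $X$ is equivalent to observing $\lambda^{1/2}u+N$, with symbol $\lambda=|\beta|^2/\eta^2$. Let $\Sigma_\lambda$ be the spectrum of the error of the Bayes estimate of $u$. It is at most 1 and decreases as $\lambda$ increases. The risk for $t$ is $\langle|g|^2\Sigma_\lambda\rangle_n$.

**LEMMA 1.** *If $0<a<1$ and $b,\lambda_0>0$, then*
$$\langle\Sigma_\lambda\rangle_n\le\langle\Sigma_{(1-a)\lambda+\lambda_0}\rangle_n+\lambda_0/(ab)+\langle1_{\{\lambda<b\}}\rangle_n .$$

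PROOF. Let $i(\lambda)$ be the information per site, and put $w=ab1_{\{\lambda\ge b\}}\le a\lambda$. By (2.3),
$$\begin{aligned}\tfrac12\langle w\Sigma_\lambda\rangle_n&\le i(\lambda)-i(\lambda-w)\\&\le i(\lambda+\lambda_0)-i(\lambda+\lambda_0-w)+\tfrac12\lambda_0\\&\le\tfrac12ab\langle\Sigma_{(1-a)\lambda+\lambda_0}\rangle_n+\tfrac12\lambda_0.\end{aligned}$$
On $\{\lambda<b\}$ use $\Sigma_\lambda\le1$. □

Take $a=\eta^2$, and choose $b$ and then $\lambda_0$ so small that the last two terms in Lemma 1 are $o(D)$. For upper bounds on $\langle\Sigma_\lambda\rangle_n$ we may thus replace $\lambda$ by $(1-\eta^2)\lambda+\lambda_0$. For lower bounds we may replace it by $\lambda+\lambda_0$.

In either case, invert the symbol and divide by $D^{1/2}$. The data become
$$Y=Z+\zeta,\qquad \zeta=u/D^{1/2},$$
where $Z$ is a stationary Gaussian field, independent of $\zeta$, with spectrum
$$\sigma=\varepsilon^{-1}(c_\eta|x|^2+b_\eta)^{-1},\qquad c_\eta\in\{1,1-\eta^2\},\quad 0<b_\eta\to0.\tag{2.5}$$
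Estimating $\zeta$ is the same problem as estimating $Z$. Write $\Sigma$ for the error spectrum in this model.

**Information inequalities.** Put $\zeta^a=\zeta+a^{1/2}N$. Each coordinate has Fisher information $J_a=DJ(aD)$, and $J_1=\varepsilon$. Condition (P) and the bounds on $J$ give
$$aJ_a\le Ca'J_{a'},\qquad 0<a\le a'<\infty.\tag{2.6}$$
For a scalar $U$ independent of $\zeta^a$, put $I_a(U)=I(U;U+\zeta_0^a)$. By de Bruijn's identity,
$$\Psi_a(v)\equiv I_a(v^{1/2}N')=\tfrac12\int_a^{a+v}J_s\,ds\le\tfrac12J_av .$$
If $\kappa>0$, Karamata's theorem shows that for $a\geq 0$, locally uniformly in $v$,
$$\Psi_a(v)/\varepsilon\to\psi_a(v)\equiv\{(a+v)^{\kappa/2}-a^{\kappa/2}\}/\kappa .\tag{2.7}$$

Let $A$ be a random set containing each site independently with probability $\alpha$. For a centred Gaussian vector $Z$ with covariance $\Gamma$, put
$$K_a(\Gamma)=I\{Z;A,(Z+\zeta^a)_A\}.$$
We use $a=0$ only when $\kappa>0$. We have
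$$0\le K_a(\Gamma+\Gamma')-K_a(\Gamma)\le\min\Big\{\sum_j\Psi_a(\Gamma'_{jj}),\ \tfrac12\log\det(1+\Gamma^{-1}\Gamma')\Big\},\tag{2.8}$$
the second bound applying when $\Gamma$ is invertible. Indeed, write the field as an independent sum $Z+Z'$. By the chain rule, the difference is the information in the data about $Z'$. This increases if either $Z$ or $\zeta^a$ is revealed.

The chain rule also gives $K_0(\Gamma+a1)=K_a(\Gamma)+K_0(a1)$. Hence
$$0\le K_0(\Gamma)-K_a(\Gamma)\le n^d\Psi_0(a).\tag{2.9}$$

For $a>0$,
$$K_a(\Gamma)\le\tfrac12\log\det(1+\alpha J_a\Gamma).\tag{2.10}$$
To see this, fix $A$. The matrix form of Stam's inequality bounds the Fisher matrix of $(r^{1/2}Z+\zeta^a)_A$ by $(J_a^{-1}+r\Gamma_{AA})^{-1}$. Integrate de Bruijn's identity over $0\le r\le1$, and then average over $A$ using concavity of $\log\det$.

Finally let $Z$ be stationary, put $Y=Z+\zeta^a$, and let $\mathscr G$ be generated by $A\setminus\{0\}$ and the observations on that set. Then
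$$\partial_\alpha K_a=n^dI(Z_0;Y_0\mid\mathscr G)=n^d\{I(Z_0;Y_0)-I(\mathscr G;Y_0)\}.\tag{2.11}$$
Thus $K_a$ is concave in $\alpha$. Both statements remain true if a Gaussian observation of $Z$ is added to the data and to $\mathscr G$.

Let $d_H^2=\int(p^{1/2}-q^{1/2})^2$ denote squared Hellinger distance. It is at most the Kullback–Leibler divergence.

**LEMMA 2.** *For $b,B>0$ there is $c>0$ with the following property. Let $a>0$, and let $U,U'$ be independent of $\zeta^a$. Suppose their means differ by at least $ba^{1/2}$ and their centred $L^4$ norms are at most $Ba^{1/2}$. Then*
$$d_H^2(U+\zeta^a_0,\,U'+\zeta^a_0)\ge c\,aJ_a .$$

PROOF. Let $p$ be the density of $\zeta_0^r$, and put $f=p^{1/2}$. Write $\zeta^r_0$ as the sum of $\zeta^{r/2}_0$ and a normal variable. Then $p''/p$ is the conditional expectation of the product of their scores. So (2.6) gives
$$\int p''^2/p\le2J_{r/2}/r\le CJ_r/r.$$
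Integration by parts gives $\int p'^4/p^3=\frac32\int p'^2p''/p^2$, whence $\int p'^4/p^3\le\frac94\int p''^2/p$. Therefore
$$\|f'\|_2=\tfrac12J_r^{1/2},\qquad\|f''\|_2+\|f'^2/f\|_2\le C(J_r/r)^{1/2}.$$

If $EU=0$, the root density of $U+\zeta_0^r$ is $\{Ef(\cdot-U)^2\}^{1/2}$. By Taylor's formula and Minkowski's inequality, its $L^2$ distance from $(f^2+f'^2EU^2)^{1/2}$ is at most $\|U\|_4^2\|f''\|_2$. The latter function is within $EU^2\|f'^2/f\|_2$ of $f$. Writing $\Delta=|EU-EU'|$, we obtain
$$d_H(U+\zeta_0^r,U'+\zeta_0^r)\ge\tfrac12\Delta J_r^{1/2}-C(\Delta^2+B^2a)(J_r/r)^{1/2}.$$

Take $r=M\Delta^2$, with $M=M(b,B)$ so large that $r\ge a$ and the right side is at least $\frac14\Delta J_r^{1/2}$. Adding noise reduces $d_H$, so the result follows from (2.6). □

**LEMMA 3.** *In the model* (2.5), *for each fixed $0<\alpha\le1$,*
$$E\{Z_0-E(Z_0\mid\mathscr G)\}^4\le C.$$

PROOF. Fix an even integer $k\ge24/\mu$, and let $a\ge1$. Consider an auxiliary experiment with field spectrum $k\sigma$, noise $\zeta^a$ and sampling probability $\alpha/k$. By (2.10), (2.11), concavity and (2.2), in that experiment
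$$I(Z_0;Y_0\mid\mathscr G)\le C\langle\log(1+J_a\sigma)\rangle_n\le C\varepsilon(J_a/\varepsilon)^{\mu/2}.$$
The bound is uniform in $a$, since for large $n$ the positive continuous function $\sigma$ varies by at most a factor 2 on each frequency cell.

Estimate $Z_0$ by an independent draw $Z_0'$ from its posterior given $\mathscr G$. By the triangle inequality, the left side above is at least one quarter of the expected value of $d_H^2$ between the translates of the noise law by $Z_0$ and $Z_0'$. By Lemma 2 and (2.6), the probability $q$ of an error exceeding $a^{1/2}$ satisfies
$$q\le C\varepsilon(J_a/\varepsilon)^{\mu/2}/(aJ_a)\le Ca^{-\mu/2}.$$

We now manufacture $k$ such experiments from the real one. Give the sites independent uniform labels in $\{1,\dots,k\}$. Generate independent copies $\tilde Z^i$ of $Z$, and put $Z^i=Z+(k-1)^{1/2}\tilde Z^i$. On the sites of $A\setminus\{0\}$ with label $i$, we can form $Z^i+\zeta^a$ from the data. Estimate $Z_0^i$ as above and subtract $(k-1)^{1/2}\tilde Z_0^i$. This gives $k$ estimates of $Z_0$.

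Given the fields and labels, the $k$ failure events are independent. Their probabilities have the form $p(Z^i,B_i)$, where $B_i$ is the set of sites with label $i$. Two inequalities handle the remaining dependence.

First, Carlen, Lieb and Loss (2006) prove that for a uniform random permutation $\pi$,
$$E\prod_i f_i\{\pi(i)\}\le\prod_i\big[Ef_i\{\pi(i)\}^2\big]^{1/2}.$$
Represent each label as $\pi^{-1}(1)$ and apply this site by site. We obtain $E\prod f_i(B_i)\le\prod\|f_i(B_i)\|_2$.

Second, given $Z$ the fields $Z^i$ are independent, and each has correlation $k^{-1/2}$ with $Z$. Nelson's (1973) inequality gives $\|E\{f(Z^i)\mid Z\}\|_k\le\|f(Z^i)\|_2$. By Hölder's inequality, $E\prod f_i(Z^i)\le\prod\|f_i(Z^i)\|_2$.

Since $Ep^2\le q$, any specified $k/2$ estimates all fail with probability at most $q^{k/4}$. The median of the $k$ estimates therefore errs by more than $a^{1/2}$ with probability at most $2^kq^{k/4}\le Ca^{-3}$.

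In the real experiment, let $Z_0'$ be a conditionally independent copy of $Z_0$ given $\mathscr G$. The median estimates $Z_0'$ equally well. Hence $P(|Z_0-Z_0'|>2a^{1/2})\le Ca^{-3}$ for all $a\ge1$, and the lemma follows. □

**PROOF OF THEOREM 1.** Since $|g|$ is bounded above and below, we need only consider the risk for $u$. Lemma 3 gives the upper bound.

Suppose $\kappa>0$, and take $\alpha=1$. By (2.1), the spectrum $\sigma/(1+\varepsilon\sigma)$ has mean at most 2. Two applications of (2.8) give
$$n^{-d}K_0(\sigma)\le\Psi_0(2)+\tfrac12\langle\log(1+\varepsilon\sigma)\rangle_n\le C\varepsilon.$$
Add the observation $(\varepsilon s)^{1/2}Z+N'$. By (2.3) and (B1), for fixed $s\geq1$,
$$\tfrac12\varepsilon s\langle\Sigma\rangle_n\ge\tfrac12\langle\log(1+\varepsilon s\sigma)\rangle_n-n^{-d}K_0(\sigma)\ge(cs^{\mu/2}-C)\varepsilon .$$
Taking $s$ large gives $\langle\Sigma\rangle_n\ge c$.

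If $\kappa=0$, reveal every innovation except $u_0$. The data reduce to $u_0+s^{1/2}N$, where $s=\eta^2/\langle|\beta|^2\rangle_n$. The Bayes risk is then $s\{1-sJ(s)\}\ge c\eta^2\ge cD$. □

**Fields on a thin shell.** For the proof of Theorem 2, assume $\kappa>0$ and (B2). Then $y^{1/2}\asymp\varepsilon\to0$. Let $\nu$ be the probability measure on $\mathscr Z$ with surface density proportional to $1/|\nabla\beta|$.

Suppose $F$ is continuous for $x\ne0$ and $|F(x,\theta)|\le C\log(1+x^{-2})$. The coarea formula gives
$$\varepsilon^{-1}\langle F\{x(\theta),\theta\}\rangle\to[F]\equiv\pi^{-1}\iint F(x,\theta)\,dx\,\nu(d\theta),\tag{2.12}$$
the constant being determined by (2.1). Note that $\frac12[\log(1+w/x^2)]=\int w^{1/2}d\nu$ for $w=w(\theta)\ge0$.

**LEMMA 4.** *If $a>0$ and $(U,U')$ is independent of $\zeta^a$, then*
$$|I_a(U)-I_a(U')|\le2J_a\|U-U'\|_4\max(\|U\|_4,\|U'\|_4).$$

PROOF. By truncation we may take $U,U'$ bounded. Put $U_r=(1-r)U+rU'$. Let $p_z$ be the density of $z+\zeta_0^a$, let $q=Ep_{U_r}$, and put $h=q'/q$. Differentiating the entropy of $q$ gives
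$$\frac d{dr}I_a(U_r)=-E\Big\{(U'-U)\int h\,(p_{U_r}-q)\Big\}.$$
Now
$$\Big|\int h(p_z-q)\Big|\le d_H(p_z,q)\Big\{2\int h^2(p_z+q)\Big\}^{1/2}.$$
By convexity of $d_H^2$, the first factor is at most $\frac12J_a^{1/2}(|z|+\|U_r\|_2)$. At $z=U_r$ the second factor has mean square $4\int h^2q\le4J_a$. Apply Hölder's inequality and integrate over $r$. □

In Lemmas 5–7 we fix $a>0$ and take $Y=Z+\zeta^a$. In place of (2.5), $Z$ has spectrum
$$\sigma_G=\varepsilon^{-1}G\{x(\theta),\theta\}.$$
Here $G$ is the square of a fixed smooth nonnegative function, even in $\theta$, with compact support in $\mathbf R\times\operatorname{int}Q$.

Put $m=\varepsilon n^d$, and let $\Theta$ be the set of frequencies where $\sigma_G\neq0$. In Lemmas 5 and 6 we take $n=\lceil L/\varepsilon\rceil$, with $L\ge1$ fixed. The frequency mesh is then $O(\varepsilon)$, so $|\Theta|\le C_0m$ and $EZ_0^2\le C$.

**LEMMA 5.** *Assume* (B3). *For each $b>0$, the number of frequencies $\omega$ with $|\Theta\cap(\Theta+\omega)|>bm$ stays bounded as $\eta\to0$.*

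PROOF. Suppose $M\varepsilon\le|\omega|\le1/M$, with $M$ large, and put $e=\omega/|\omega|$. We have $|\beta|\le C\varepsilon$ on $\Theta$. If $\theta$ and $\theta-\omega$ both lie in $\Theta$, Taylor's formula gives $|e\cdot\nabla\beta(\theta)|\le C/M$. So $\theta$ is within $C\varepsilon$ of the part of $\mathscr Z$ where $|e\cdot\nabla\beta|\le C/M$. Consequently
$$|\Theta\cap(\Theta+\omega)|\le\tau(M)m,\qquad\tau(M)=C\sup_e\nu(|e\cdot\nabla\beta|\le C/M).$$
By (B3) and compactness of the unit sphere, $\tau(M)\to0$ as $M\to\infty$.

Suppose $r$ of the frequencies being counted have all their mutual distances in $[M\varepsilon,1/M]$. Bonferroni's inequality gives
$$C_0m\ge|\Theta|\ge rbm-r^2\tau(M)m.$$
This is impossible if $r>2C_0/b$ and $M$ is chosen so that $r^2\tau(M)<C_0$.

Hence the counted frequencies in any set of diameter $1/M$ are covered by $r$ balls of radius $M\varepsilon$. Each ball contains at most $C(ML)^d$ frequencies, and $CM^d$ such sets cover $Q$. □

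Add the observation $S=(\varepsilon s)^{1/2}Z+N'$, and let $\mathscr F$ be generated by $(A,Y_A,S)$. Put
$$V_j=\operatorname{var}(Z_j\mid\mathscr F),\qquad v=v(\alpha,s)=EV_0.$$

**LEMMA 6.** *Assume* (B3), *and fix $\alpha$ and $s_0$. The $L^4$ Wasserstein distance between $N(0,v)$ and the centred conditional law of $Z_0$ given $\mathscr F$ tends to 0 in measure with respect to $ds\times dP$, $0\le s\le s_0$.*

PROOF. *Step 1: the information density is concentrated.* Allow the precision of $S_j$ to be $\varepsilon s_j$, with $0\le s_j\le C$. Let $\imath$ be the logarithm of the posterior density of $Z$ relative to its prior, evaluated at the true value. We claim that, uniformly in the $s_j$,
$$\operatorname{var}\imath=o(m^2).\tag{2.13}$$
With $p$ the density of $\zeta_0^a$, we have $e^{-\imath}=\int\prod_j\ell_j(Z_j-z_j)\,P_Z(dz)$, where
$$\ell_j(h)=\{p(\zeta_j^a+h)/p(\zeta^a_j)\}^{1(j\in A)}\exp\{-(\varepsilon s_j)^{1/2}hN_j'-\tfrac12\varepsilon s_jh^2\}.$$

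Express $Z$ linearly in terms of $|\Theta|$ independent standard normal coordinates, and substitute $h=Z-z$ in the integral. This shows that the gradient of $\imath$ in those coordinates is their posterior mean. Its mean square is at most $|\Theta|$. The Efron–Stein and Gaussian Poincaré inequalities now give
$$\operatorname{var}\imath\le C_0m+\sum_jE(\log\rho_j)^2.$$
Here $\rho_j$ is the average of $\ell_j(Z_j-z_j)$ over the posterior law of $z$ computed without site $j$.

Both $Z_j$ and $z_j$ have the marginal law of $Z_0$, so $Z_j-z_j$ has bounded moments. For fixed $h$ we have $E\ell_j(h)=1$ and $E\ell_j(h)^{1/2}\ge1-C\varepsilon h^2$, because $J_a\le C\varepsilon$. Hence $E(\rho_j^{1/2}-1)^2\le C\varepsilon$.

Also $P(\log\rho_j>r)\le e^{-r}$. For the lower tail, write $\zeta^a=\zeta+a^{1/2}N$ and note that
$$p(\zeta_j^a+h)/p(\zeta_j^a)=E\{\exp(-hN_ja^{-1/2}-h^2/2a)\mid\zeta_j^a\}.$$
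Jensen's inequality gives
$$\log\ell_j(h)\ge-C|h|\{|E(N_j\mid\zeta_j^a)|+|N_j'|\}-Ch^2,$$
and $\log\rho_j$ is at least the posterior average of this bound.

Thus $\log\rho_j$ is bounded in $L^4$ and tends to 0 in probability, uniformly in $j$. It follows that $\operatorname{var}\imath\le C_0m+o(n^d)$. Since $d\ge2$, we have $m\to\infty$ and $n^d\le m^2$. This proves (2.13).

*Step 2: weighted averages of $V$ are nonrandom.* Take deterministic weights $0\le w_j\le1$, and put $V^w=n^{-d}\sum w_jV_j$. Make further observations of the $Z_j$ with precisions $\varepsilon rw_j$, and let $\imath'$ be the new information density. Define
$$T=2(mr)^{-1}E(\imath'-\imath\mid\mathscr F).$$

Apply (2.3) under the conditional law given $\mathscr F$. It shows that $T$ is the average, over $0\le r'\le r$, of the conditional weighted risk with extra precisions $\varepsilon r'w_j$. Further data cannot increase that risk, and $r'w_j\le r$. Therefore
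$$T\le V^w,\qquad E(V^w-T)\le v(\alpha,s)-v(\alpha,s+r).$$
By (2.13), $\operatorname{var}T\to0$. Hence
$$E|V^w-EV^w|\le2\{v(\alpha,s)-v(\alpha,s+r)\}+o(1).$$
The integral of the right side over $[0,s_0]$ is at most $Cr+o(1)$, and $r$ is arbitrary. Since $V^w$ has bounded moments,
$$\int_0^{s_0}\operatorname{var}V^w\,ds\to0\quad\text{uniformly in }w.\tag{2.14}$$

*Step 3: $V_0$ is nonrandom.* Let $\tilde\Pi$ be the posterior covariance matrix $\Pi$ of $Z$ in the orthonormal Fourier basis. It is supported on $\Theta\times\Theta$, so
$$\hat V(\omega)\equiv n^{-d}\sum_jV_je^{-i\omega\cdot j}=n^{-d}\sum_{\theta\in\Theta\cap(\Theta+\omega)}\tilde\Pi(\theta,\theta-\omega).$$
Let $\mathscr B$ consist of 0 and the frequencies counted in Lemma 5. By the Cauchy–Schwarz inequality and (2.4),
$$\sum_{\omega\notin\mathscr B}E|\hat V(\omega)|^2\le bm\,n^{-2d}E\operatorname{tr}\Pi^2=-b\,\partial_sv .$$
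The integral of the right side is at most $Cb$.

For each of the boundedly many $\omega\in\mathscr B$, $\hat V(\omega)$ is a combination of four averages to which (2.14) applies. By stationarity and Parseval's identity,
$$\operatorname{var}V_0=\sum_\omega E|\hat V(\omega)-E\hat V(\omega)|^2.$$
Since $b$ is arbitrary,
$$\int_0^{s_0}\operatorname{var}V_0\,ds\to0.\tag{2.15}$$

*Step 4: the posterior is normal.* Put $\Omega(r)=\log E(e^{-rZ_0}\mid\mathscr F)$ and $\Gamma_j=EZ_jZ_0$. Replace each $Z_j$ by $Z_j+r\Gamma_j$, leaving $A$ and the noises unchanged.

The likelihood of $z$ depends on the field only through $Z-z$. The new posterior is therefore a translate of the old posterior tilted by $e^{-rz_0}$. So $\Omega''(r)$ is exactly the value of $V_0$ for the shifted data.

The shifted field has density $\exp(rZ_0-r^2\Gamma_0/2)$ relative to the original field. Consequently
$$E|\Omega''(r)-v|\le e^{r^2\Gamma_0/2}(\operatorname{var}V_0)^{1/2}.$$
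By (2.15),
$$\sup_{|r|\le1}|\Omega(r)-r\Omega'(0)-vr^2/2|\to0\quad\text{in measure}.$$
Convergence of moment generating functions implies weak convergence and convergence of all moments. This proves the lemma. □

Define the convex function $\psi_a^*(\gamma)=\sup_{v\ge0}\{\psi_a(v)-\gamma v/2\}$. We return to the limit in which $n\to\infty$ first.

**LEMMA 7.** *If* (B3) *holds or $\kappa=2$, then for $0<\alpha\le1$,*
$$K_a(\sigma_G)/m\to\inf_{\gamma\ge0}\big\{\tfrac12[\log(1+\alpha\gamma G)]+\alpha\psi_a^*(\gamma)\big\}.\tag{2.16}$$

PROOF. Put $f(\alpha,s)=I(Z;\mathscr F)/m$. Then $\partial_sf=v/2\le C$. By (2.11), for $\alpha<1$,
$$\partial_\alpha f=\varepsilon^{-1}E\{I_a(U)\mid0\notin A\}\le C,\tag{2.17}$$
where $U$ has the centred conditional law of $Z_0$ given $\mathscr F$.

(i) Assume (B3), and first take $n=\lceil L/\varepsilon\rceil$. Put $\delta=\partial_\alpha f-\psi_a(v)$. The conditional moments of $U$ have bounded expectations. So Lemmas 4 and 6, together with (2.7), give
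$$\int_0^1\int_0^{s_0}|\delta|\,ds\,d\alpha\to0\quad\text{for every }s_0.\tag{2.18}$$

Fix $\alpha_1$ and $b>0$. For $0\le s_1\le b$, consider a path with $s'(\alpha)=-\gamma(\alpha)$ and $s(\alpha_1)=s_1$. Let $\bar\gamma$ be the mean of $\gamma$ over $[0,\alpha_1]$. Integration along the path gives
$$f(\alpha_1,s_1)=f(0,s_1+\alpha_1\bar\gamma)+\int_0^{\alpha_1}\{\psi_a(v)-\gamma v/2+\delta\}\,d\alpha .\tag{2.19}$$

For constant $\gamma$, average (2.19) over $s_1$ and use (2.18). This gives
$$f(\alpha_1,0)\le f(0,\alpha_1\gamma)+\alpha_1\psi_a^*(\gamma)+Cb+o(1).$$

For the opposite inequality take $\gamma=2\psi_a'\{v(\alpha,s)\}$. This is continuously differentiable in $s$, nondecreasing in $s$, and at most $2\psi_a'(0)$. Thus the paths exist, remain bounded and satisfy $\partial s(\alpha)/\partial s_1\ge1$ for $\alpha\le\alpha_1$. By a change of variable and (2.18), the term in $\delta$ again vanishes on averaging over $s_1$.

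The rest of the integrand in (2.19) equals $\psi_a^*(\gamma)$. By Jensen's inequality,
$$f(\alpha_1,0)\ge\inf_\gamma\{f(0,\alpha_1\gamma)+\alpha_1\psi_a^*(\gamma)\}-Cb-o(1).$$
Only $\gamma\le2\psi_a'(0)$ need be considered. For bounded $s$, comparison of a Riemann sum with its integral gives
$$f(0,s)=\tfrac12[\log(1+sG)]+O(L^{-1})+o(1).$$
Since $b$ is arbitrary, (2.16) holds on this torus up to $O(L^{-1})$.

It remains to pass to a much larger torus. Let $k(j)$, $j\in\mathbf Z^d$, be the Fourier coefficients of $\sigma_G^{1/2}$. Differentiation and Parseval's identity give
$$\sum|j|^{2p}k(j)^2\le C_p\varepsilon^{-2p},\qquad p=0,1,2,\dots.\tag{2.20}$$
Represent $Z$ as the periodic convolution of $k$ with white noise. Tile the large torus by cubes of side $\lceil L/\varepsilon\rceil$, apart from a negligible remainder. On each cube, regarded as a torus, construct a field $Z'$ in the same way from the same noise. Put $Z'=0$ on the remainder.

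Truncating $k$ to $|j|\le L^{1/2}/\varepsilon$ changes either field by $O(L^{-1/2})$ in root mean square per site. To see this, use (2.20) with $p=1$ on the central period cell and with $p=d+1$ on the others. The truncated fields agree except on a proportion $O(L^{-1/2})$ of sites. Hence $E|Z-Z'|^2\le CL^{-1/2}n^d$.

The covariance matrices $\Gamma,\Gamma'$ therefore differ by at most $CL^{-1/4}n^d$ in trace norm. Since $\Gamma\le\Gamma'+|\Gamma-\Gamma'|$, and conversely, (2.8) gives
$$|K_a(\Gamma)-K_a(\Gamma')|\le CJ_aL^{-1/4}n^d\le CL^{-1/4}m .$$
The information $K_a(\Gamma')$ is additive over cubes. Let $L\to\infty$.

(ii) If $\kappa=2$, the right side of (2.16) is $\frac12[\log(1+\alpha G)]$, and $J_a/\varepsilon\to1$. The upper bound follows from (2.10).

Let $U_1,\dots,U_k$ be independent copies of $U$. The chain rule gives $I_a(\sum U_i)\le kI_a(U)$. By the central limit theorem and Lemma 4,
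$$I_a\Big(\sum U_i\Big)\ge\Psi_a(k\operatorname{var}U)-J_a\,o(k),$$
uniformly over centred laws with a given bound on the eighth moment. Let $\eta\to0$, then $k\to\infty$, and then let the moment bound increase.

By (2.17), and because omitting site 0 cannot reduce the risk, we obtain $\partial_\alpha f\ge\partial_sf-o(1)$ uniformly. Hence $f(\alpha,0)\ge f(0,\alpha)-o(1)$, as required. □

**PROOF OF THEOREM 2.** Return to the model (2.5), with $Y=Z+\zeta$. Let $w$ be an even symbol, smooth on $Q$, with $0\le w\le1$. We shall prove that
$$\liminf\langle w\Sigma\rangle_n\ge\int w\,d\nu,\qquad\limsup\langle\Sigma\rangle_n\le1.\tag{2.21}$$
By the reduction following Lemma 1, the same bounds hold for $\Sigma_\lambda/D$. Applying the first to both $w$ and $1-w$ then gives $\langle w\Sigma_\lambda\rangle_n/D\to\int w\,d\nu$. Thus $R/D\to\int|g|^2d\nu$. By (2.12), this is also the limit of $R^*/D$.

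*The information formula.* Put $S=(\varepsilon sw)^{1/2}Z+N'$ and $f(\alpha,s)=I(Z;A,Y_A,S)/m$. We claim that
$$f(\alpha,s)\to F(\alpha,s)\equiv\min_{\gamma\geq0}\Big\{\int(sw+\alpha\gamma)^{1/2}d\nu+\alpha\psi_0^*(\gamma)\Big\}.\tag{2.22}$$
Conditioning on $S$ gives
$$f=(2\varepsilon)^{-1}\langle\log(1+\varepsilon sw\sigma)\rangle_n+m^{-1}K_0\big\{\varepsilon^{-1}(c_\eta x^2+b_\eta+sw)^{-1}\big\}.$$
The first term tends to $\frac12[\log(1+sw/x^2)]$.

For the second, take $G=\vartheta^2/(x^2+sw+b)$. Here $b>0$ and $0\le\vartheta\le1$ is a smooth cutoff, even in $\theta$, with compact support in $\mathbf R\times\operatorname{int}Q$. We have $1-c_\eta=o(\varepsilon)$. By (2.8) and (2.9), replacing the second term by $K_a(\sigma_G)/m$ causes a limiting error of at most
$$b^{1/2}+\psi_0\big([(1-\vartheta^2)/(x^2+b)]\big)+\psi_0(a).$$
Apply Lemma 7, let $\vartheta\uparrow1$, and then let $a,b\downarrow0$. The minimising $\gamma$ remain bounded, and $\psi_a^*\le\psi_0^*\le\psi_a^*+\psi_0(a)$. This proves (2.22).

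If $\kappa=2$, the minimiser in (2.22) is $\gamma=1$. If $\kappa<2$, it is the solution of
$$\int(sw+\alpha\gamma)^{-1/2}d\nu=\gamma^{-2/(2-\kappa)}.$$
The solution is unique, because after multiplication by $\gamma^{1/2}$ the left side is nondecreasing and the right side is strictly decreasing. It equals 1 at $(\alpha,s)=(1,0)$. Thus $F$ is continuously differentiable on $(0,1]\times[0,\infty)$, and $2\partial_sF(1,0)=\int w\,d\nu$.

By (2.3), $\frac12s\langle w\Sigma\rangle_n\ge f(1,s)-f(1,0)$. Taking limits and then letting $s\to0$ gives the first part of (2.21).

*The upper bound.* Take $w=1$, $\alpha<1$ and $s>0$. The function $f$ is concave in each variable separately, so its derivatives converge at points interior in that variable. Hence
$$E\operatorname{var}(Z_0\mid A,Y_A,S)\to2\partial_sF(\alpha,s),\tag{2.23}$$
$$\varepsilon^{-1}I(S;Y_0\mid\mathscr G)=\partial_\alpha f(\alpha,0)-\partial_\alpha f(\alpha,s)\to\partial_\alpha F(\alpha,0)-\partial_\alpha F(\alpha,s).\tag{2.24}$$
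The equality in (2.24) follows from (2.11).

Put $\hat Z=E(Z_0\mid\mathscr G,S)$. By Lemma 3, $Z_0-\hat Z$ is bounded in $L^4$, uniformly in $s$. Also $I(Z_0;Y_0\mid\mathscr G,S)=\varepsilon\,\partial_\alpha f\to0$. By Pinsker's inequality and truncation, $E(Z_0-\hat Z\mid\mathscr G,S,Y_0)\to0$ in $L^2$. So (2.23) also holds for $E\operatorname{var}(Z_0\mid\mathscr G,S)$.

Let $S'$ be a conditionally independent copy of $S$ given $\mathscr G$, and let $\hat Z'$ be the corresponding posterior mean. Then
$$\langle\Sigma\rangle_n\le E\operatorname{var}(Z_0\mid\mathscr G)=E\operatorname{var}(Z_0\mid\mathscr G,S)+\tfrac12E(\hat Z-\hat Z')^2.\tag{2.25}$$

Consider the conditional laws of $Y_0$ corresponding to the two values $S$ and $S'$. Their expected squared Hellinger distance is at most $4I(S;Y_0\mid\mathscr G)$. Each is the convolution of a posterior law of $Z_0$ with the law of $\zeta_0$. Lemma 2 with $a=1$, and Markov's inequality for the posterior fourth moments, give
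$$P(|\hat Z-\hat Z'|>b)\le CB^{-4}+C(b,B)\,\varepsilon^{-1}I(S;Y_0\mid\mathscr G)$$
for all $b,B>0$.

The limit in (2.24) tends to 0 with $s$, and $\hat Z-\hat Z'$ is bounded in $L^4$ by Lemma 3. So the last term in (2.25) vanishes when $\eta\to0$ and then $s\to0$. We conclude that $\limsup\langle\Sigma\rangle_n\le2\partial_sF(\alpha,0)$. Letting $\alpha\to1$ completes the proof of (2.21). □

**PROOF OF THE COROLLARY.** By the coarea formula,
$$\langle\eta^2|g|^2/(\beta^2+\eta^2J)\rangle\sim c\,\eta J^{-1/2}$$
for each fixed $J>0$, with $c$ not depending on $J$. If $J(0+)<\infty$, the result follows from Theorem 2(ii).

If $J(0+)=\infty$, use Lemma 1, with error $o(\eta)$, to write the data as $u$ plus a Gaussian field. Adding white noise of variance $s$ cannot reduce the risk of estimating that field. It replaces the innovations by ones with finite Fisher information $J(s)$. After rescaling, the first case gives $\limsup R/\eta\le CJ(s)^{-1/2}$, with $C$ not depending on $s$. Let $s\to0$. □

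**PROOF OF THEOREM 3.** The ratio $R/R^*$ is unchanged by translating $u$, or by rescaling $u$ and $\eta$ together. So we may take the density $z^{\kappa-1}e^{-z}/\Gamma(\kappa)$, $z>0$, where $\Gamma$ is now the gamma function.

Let $q$ be the convolution of $\phi$ with $z_+^{\kappa-1}/\Gamma(\kappa)$. The density of $s^{-1/2}u_0+N$ is
$$s^{\kappa/2}\exp(-s^{1/2}z+s/2)\,q(z-s^{1/2}).$$
It follows that for $\kappa<2$, $sJ(s)\sim c_\kappa s^{\kappa/2}$, where $c_\kappa=\int q'^2/q$. As $\kappa\to0$ we have $q\to\phi$ and $q'\to\phi'$. Fatou's lemma gives $\liminf c_\kappa\ge1$.

For either blur, (1.2) reads $D=\eta^2\{y(1+y)\}^{-1/2}$. Hence
$$R^*=D,\qquad\eta^2\sim D^2J(D)\sim c_\kappa D^{1+\kappa/2}.$$
The lattice splits into independent cycles of length at least $n/2$. Along each, $X$ records noisy averages of pairs of consecutive innovations.

Let $0\le\vartheta\le1$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Mark site $j$ with probability $1-\vartheta(u_j/D^{1/2})^2$, and reveal the marked sites and their innovations. The marking probability satisfies $p\sim p_\kappa D^{\kappa/2}$, where $1\le p_\kappa\Gamma(1+\kappa)\le2^\kappa$.

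Given the marks, the unmarked innovations are independent. For $\kappa\le1$ and small $D$, their Fisher information satisfies
$$J'\le C+C\kappa\int_{D^{1/2}}^\infty z^{\kappa-3}dz\le C\kappa D^{\kappa/2-1},$$
with absolute constants.

Consider consecutive marks at distance $l$ along a cycle. The Fisher matrix of the data for the intervening innovations is $T/(4\eta^2)$, where $T$ is tridiagonal with entries $1,2,1$. We have $\operatorname{tr}T^{-1}=(l^2-1)/6$. By the Van Trees inequality, the total risk for these innovations is at least
$$\operatorname{tr}\{T/(4\eta^2)+J'\}^{-1}\ge\frac{2\eta^2(l^2-1)}{3(1+\eta^2J'l^2)}.$$

As $n\to\infty$ there are $p$ gaps per site, with geometric lengths. As $\eta\to0$, $pl$ converges in distribution to a standard exponential variable $U$. Therefore
$$\liminf_{\eta\to0}\frac RD\ge\frac{2}{3p_\kappa}E\left(\frac{c_\kappa U^2}{1+C\kappa c_\kappa U^2}\right).$$
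The right side increases with $c_\kappa$. Its lower limit as $\kappa\to0$ is thus at least $\frac23EU^2=\frac43$. □
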